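# How much randomization does the Priestley–Chao estimator need under widely orthant dependent errors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a Hölder ball of order $\alpha$ with centered, widely orthant dependent errors of bounded variance. The design is drawn, independently of the errors, from a list of $D$ designs. We determine the uniform and pointwise minimax rates on an interior interval as functions of $n$, $D$ and the dominating coefficient $g\le e^n$. A clipped Priestley–Chao estimator attains the uniform rate. The ordinary one attains the pointwise rate when $\alpha\ge1/2$, but need not do so when $\alpha<1/2$. Under growth conditions on $g$, a series test decides whether the rate $(\log n/n)^{\alpha/(2\alpha+1)}$ of independent errors can be attained uniformly and almost surely. For $g(n)=\exp\{(\log n)^a\}$ with $a>1$, and $(\log n)^s$ designs, this is possible if and only if $s>a-1$.

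**MSC:** 62G08; 62K05; 60F15

**Keywords:** Priestley–Chao estimator; Widely orthant dependent; Randomized design; Strong consistency; Minimax rate

## 1 Introduction

Suppose that the $j$th run of an experiment is made at a point $t_j\in[0,1]$ and yields
$$Y_j=f(t_j)+\varepsilon_j,\qquad 1\le j\le n.\tag{1}$$
Let $0=x_0<x_1<\dots<x_n=1$ be a grid. A *run order* is a permutation $\pi$ of $\{1,\dots,n\}$, which defines a design by $t_{\pi(i)}=x_i$. The estimator of Priestley and Chao [1] (the P–C estimator), with kernel $K$ and bandwidth $h$, is
$$f_n(x)=\sum_{i=1}^n w_i(x)Y_{\pi(i)},\qquad w_i(x)=\frac{x_i-x_{i-1}}{h}K\Big(\frac{x-x_i}{h}\Big).\tag{2}$$

For a fixed order, its consistency was studied in [1, 2] for independent errors, in [3] for negatively associated errors, and in [4] for extended negatively dependent errors. All three structures are contained in the following one, due to Wang et al. [5].

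**Definition 1.1** A vector $(X_1,\dots,X_n)$ is widely orthant dependent (WOD) with dominating coefficient $g\ge1$ if, for all real $y_1,\dots,y_n$,
$$P\Big(\bigcap_j\{X_j>y_j\}\Big)\le g\prod_jP(X_j>y_j),\qquad P\Big(\bigcap_j\{X_j\le y_j\}\Big)\le g\prod_jP(X_j\le y_j).$$
A sequence is WOD with coefficients $g(n)$ if, for every $n$, its first $n$ terms are WOD with coefficient $g(n)$.

Sufficient conditions for the consistency of weighted estimators under WOD errors and fixed designs are given in [6–8], among other papers. He [9] treated the P–C estimator and allowed coefficients as large as $\exp\{(\log n)^a\}$. For Lipschitz $f$ and bounded moments of order $p>3$, that paper obtains the pointwise almost sure rate $o(n^{-1/p})$.

In [9] the design points are taken in increasing order, without loss of generality. Indeed, Definition 1.1 is invariant under permutations, so no fixed order has a better worst case than another. A random order may do better. We ask: *among how many designs must the experimenter randomize to remove the effect of a given dominating coefficient?*

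Randomization as protection against model violations is classical; see Wu [10]. Random-design regression with dependent errors was studied by Csörgő and Mielniczuk [11] and Yang [12]. The closest work is that of Bryk and Mielniczuk [13], who randomly permute the grid of the P–C estimator under long-range dependence. These regression results do not restrict the amount of randomness. The idea that a short random seed can spread out a bounded deficiency of entropy comes from the theory of extractors and samplers [14, 15], and it guided Lemma 3.5 below. We know of no earlier result that determines the number of designs needed in model (1).

We answer the question for the almost sure uniform error, the mean uniform error and the mean pointwise error. The lower bounds hold for all estimators and all designs that are independent of the errors. They rest on a construction that turns a Gaussian model with a random drift into a WOD model with the same marginals (Lemma 3.6).

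The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $[y]_a^b=\min\{b,\max\{a,y\}\}$ and $y^\pm=\max\{\pm y,0\}$. Section 2 states the results, Section 3 contains the lemmas, and Section 4 gives the proofs.

## 2 Main results

Fix $\alpha>0$, $p\ge2$ and $0<\tau<1/2$. Let $\|\cdot\|$ be the supremum norm on $I=[\tau,1-\tau]$, and put
$$\nu=\frac{\alpha}{2\alpha+1},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\nu}.$$
Thus $r_n$ is the optimal uniform rate for independent normal errors [16]. The following assumptions are in force throughout.

- $(A_1)$ $f\in\mathcal H^\alpha$. This means that, with $l=\lceil\alpha\rceil-1$, the functions $f,\dots,f^{(l)}$ are bounded by 1 on $[0,1]$ and $|f^{(l)}(x)-f^{(l)}(y)|\le|x-y|^{\alpha-l}$.
- $(A_2)$ $K$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. Moreover, $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<\alpha$.
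- $(A_3)$ $B^{-1}\le n(x_i-x_{i-1})\le B$ for a constant $B$.
- $(A_4)$ $E\varepsilon_j=0$ and $E|\varepsilon_j|^p\le1$ for all $j$.

The estimators have one parameter $\rho\in(0,1]$. We take $h=\tau\rho^{1/\alpha}$ in (2). The *clipped* P–C estimator $\tilde f_n$ is obtained from $f_n$ by replacing each $Y_j$ with $[Y_j]_{-1-1/\rho}^{1+1/\rho}$.

A *design of size $D$* is a random vector $(t_1,\dots,t_n)\in[0,1]^n$ that is independent of the errors and takes at most $D$ values. A *sequential design of size $D(\cdot)$* is a random sequence $(t_j)$, independent of the errors, whose first $n$ terms take at most $D(n)$ values for every $n$. An estimator at time $n$ is any measurable function of $(t_j,Y_j)_{j\le n}$. The error law may depend on the law of the design, but not on its outcome.

Our first result concerns the rate of strong consistency. It needs one more assumption.

- $(A_5)$ $L(n)=\log g(n)$ and the positive integers $D(n)$ are nondecreasing, and $L(n)/\log n\to\infty$. For some $0<\gamma<1/(2\alpha+1)$, we have $L(2n)\le2^\gamma L(n)$ for all large $n$.

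**Theorem 2.1** *Assume $(A_5)$. Put $L_u=L(2^u)$, $D_u=D(2^u)$ and*
$$\Sigma=\sum_{u\ge2}\frac{L_u-L_{u-1}}{uD_u}.$$
*Call an error sequence admissible if it satisfies $(A_4)$ and is WOD with coefficients $O(g(n))$.*

*(i) If $\Sigma<\infty$, there is a sequential design of size $D(\cdot)$, made of stages of $2^u$ runs, with the following property. Let $\hat f_n$ be the clipped P–C estimator computed from the last stage completed by time $n$, with $\rho=r_{2^u}$ for stage $u$. Then, for every $f\in\mathcal H^\alpha$ and every admissible error sequence,*
$$\|\hat f_n-f\|=O(r_n)\quad\text{a.s.}\tag{3}$$
*If $p>2+1/\alpha$, clipping may be omitted.*

*(ii) If $\Sigma=\infty$, then for every sequential design of size $D(\cdot)$ and all estimators $\hat f_n$, there are $f\in\mathcal H^\alpha$ and an admissible error sequence for which (3) fails with probability at least $1/72$.*

We call (3) *attainable* if some design and estimators achieve it for all $f\in\mathcal H^\alpha$ and all admissible errors. Evaluating $\Sigma$ gives two corollaries.

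**Corollary 2.1** *Let $g(n)=\exp\{(\log n)^a\}$ and $D(n)=\lceil(\log n)^s\rceil$ for large $n$, where $a>1$ and $s\ge0$. Then (3) is attainable if and only if $s>a-1$.*

**Corollary 2.2** *Let $g(n)=\exp(n^\gamma)$ and $D(n)=\lceil n^\gamma(\log n)^s\rceil$ for large $n$, where $0<\gamma<1/(2\alpha+1)$ and $s\ge0$. Then (3) is attainable if and only if $s>0$.*

**Remark 2.1** Take $\alpha=1$ and $p>3$, as in [9, Corollary 2.3]. With a randomized, staged design and $(A_2)$–$(A_3)$, the ordinary P–C estimator has the uniform rate $(\log n/n)^{1/3}$ in place of the pointwise rate $o(n^{-1/p})$. The coefficients may be as large as $\exp(n^\gamma)$ for any $\gamma<1/3$. For the coefficients of [9] with $a>1$, the design uses only $(a-1+\epsilon)\log_2\log n$ coin tosses up to time $n$, for any fixed $\epsilon>0$. The constant $a-1$ cannot be lowered.

We turn to finite samples. Define
$$R_n^{\rm u}(L,D)=\inf\sup E\|\hat f-f\|,\qquad R_n^{\rm p}(L,D)=\inf\sup\,\sup_{x\in I}E|\hat f(x)-f(x)|.$$
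The infimum is over designs of size $D$ and estimators. The first supremum is over $f\in\mathcal H^\alpha$ and errors that satisfy $(A_4)$ and are WOD with coefficient $e^L$. In the next two theorems, $n\ge3$, $D\ge1$ and $0\le L\le n$, and the constants depend only on $\alpha,p,\tau,B,K$.

**Theorem 2.2** *We have*
$$R_n^{\rm u}(L,D)\asymp\Big(\frac{\log n+L/D}{n}\Big)^{\nu}+\sqrt{\frac Ln}.\tag{4}$$
*This rate is attained by $\tilde f_n$ with a run order drawn from a suitable list. If $p\ge2+1/\alpha$, it is also attained by $f_n$.*

**Theorem 2.3** *We have*
$$R_n^{\rm p}(L,D)\asymp n^{-\nu}+\sqrt{\frac Ln}+\min\Big\{\Big(\frac{L}{nD}\Big)^{\nu},\ \frac1{\sqrt D}\Big\}.\tag{5}$$
*If only estimators (2) with $0<h\le\tau$ and at most $D$ run orders are allowed, the best maximal pointwise risk is of order*
$$n^{-\nu}+\sqrt{\frac Ln}+\Big(\frac{L}{nD}\Big)^{\nu},\tag{6}$$
*and it is attained with random cyclic shifts of the grid. For $\alpha\ge1/2$, the rates (5) and (6) are equivalent.*

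**Remark 2.2** By (4), the rate $r_n$ is attainable in mean exactly when $L=O(nr_n^2)$ and $L/D=O(\log n)$. In the setting of Corollary 2.1 this means $s\ge a-1$. The boundary case $s=a-1$ therefore separates the mean rate from the almost sure rate.

**Remark 2.3** Let $\alpha<1/2$, $\sqrt n\ll L\ll n$ and $D\asymp n/L$. Then (6) is of order $(L/n)^{2\nu}$, which is of larger order than (5). The P–C estimator is then not minimax, and the optimal rate is reached by a block design.

**Remark 2.4** The lists of orders in Theorems 2.1 and 2.2 come from an existence argument, whereas those in Theorem 2.3 are explicit. We do not treat designs that react to earlier responses, and we do not determine sharp constants.

## 3 Preliminary lemmas

The first lemma is a standard property of WOD variables [5]. It follows by writing each factor as the integral of the indicators of its level sets.

**Lemma 3.1** *Let $(X_1,\dots,X_n)$ be WOD with coefficient $g$. Let the functions $\chi_j\ge0$ be bounded, continuous, and either all nondecreasing or all nonincreasing. Then $E\prod_j\chi_j(X_j)\le g\prod_jE\chi_j(X_j)$.*

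The second follows from the negative association of permutation distributions and the closure properties proved by Joag-Dev and Proschan [17].

**Lemma 3.2** *Let $v^1,\dots,v^k\in[0,\infty)^n$, let $\pi_1,\dots,\pi_k$ be independent uniform permutations, and put $V_j=\sum_dv^d_{\pi_d^{-1}(j)}$. If $\psi\ge0$ is nondecreasing on $[0,\infty)$, then $E\prod_j\psi(V_j)\le\prod_jE\psi(V_j)$.*

From now on, $N=n\rho^{1/\alpha}$.

**Lemma 3.3** *Let $n^{-\nu}\le\rho\le1$ and $x\in I$. Then $|w_i(x)|\le C/N$, the nonzero weights lie among at most $CN$ consecutive indices, and $|\sum_iw_i(x)f(x_i)-f(x)|\le C\rho$.*

*Proof* We have $N\ge\rho^{-2}\ge1$, so the first two claims follow from $(A_2)$ and $(A_3)$. Comparing the integrands on each $[x_{i-1},x_i]$ shows that the sum differs from $h^{-1}\int K((x-y)/h)f(y)\,dy$ by at most $C(N^{-1}+n^{-\min\{\alpha,1\}})\le C\rho$. By Taylor's formula, the integral differs from $f(x)$ by at most $Ch^\alpha$. □

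**Lemma 3.4** *Let the errors satisfy $(A_4)$ and be WOD with coefficient $e^L$. For disjoint index sets $A_1,\dots,A_k$ and numbers $a_j\ge0$,*
$$\sum_{d=1}^kE\Big|\sum_{j\in A_d}a_j\varepsilon_j\Big|\le5\sqrt{(k+L)S},\qquad S=\sum_ja_j^2.$$

*Proof* For $b>0$, let $U_j$ be $[a_j\varepsilon_j]_{-b}^b$ minus its mean. Then $E|a_j\varepsilon_j-U_j|\le a_j^2/(2b)$ and $Ee^{U_j/(2b)}\le e^{a_j^2/(4b^2)}$. Put $T_d=\sum_{j\in A_d}U_j$. The sum $\sum_dT_d^+$ is the maximum of the $2^k$ subsums of the $T_d$. Hence Jensen's inequality and Lemma 3.1 give
$$E\sum_dT_d^+\le2b\log\big(2^ke^Le^{S/(4b^2)}\big)\le2b(k+L)+\frac S{2b}.$$
Since $E|T_d|=2ET_d^+$, the quantity to be bounded is at most $4b(k+L)+3S/(2b)$. Minimize over $b$. □

The next lemma provides a list of orders of which the errors can spoil only a few. We write $\tilde f_{n,d}$ for the clipped estimator under the order $\pi_d$, with the same errors for all $d$.

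**Lemma 3.5** *Let $n\ge3$, $r_n\le\rho\le1$, $D\le n^2$ and $k^*=\lceil\rho^{-1/\alpha}\rceil$. There are orders $\pi_1,\dots,\pi_D$ such that, for any errors satisfying $(A_4)$, there are random variables $\Psi_+,\Psi_-\ge1$ with the following properties.*

*(a) $\Psi_+$ (respectively $\Psi_-$) is a finite sum of products $\prod_j\chi_j(\varepsilon_j)$ of nonnegative, bounded, continuous, nondecreasing (respectively nonincreasing) functions. The corresponding sum of the products $\prod_jE\chi_j(\varepsilon_j)$ is at most $e^{1/n}$.*

*(b) For every $f\in\mathcal H^\alpha$ and $S\subset\{1,\dots,D\}$ with $|S|\le k^*$,*
$$\sum_{d\in S}\|\tilde f_{n,d}-f\|\le C_0\rho\Big(|S|+\frac{\log(\Psi_+\Psi_-)}{N\rho^2}\Big),$$
*where $C_0$ depends only on $\alpha,\tau,B,K$.*

*Moreover, for every order, $\|f_n-\tilde f_n\|\le\Delta$, where $\Delta$ depends only on the errors and $E\Delta\le C\rho^{p-1-1/\alpha}$.*

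*Proof* Put $\eta_{j,\pm}=[\pm\varepsilon_j]_{-1/\rho}^{2+1/\rho}$. For $|y|\le1$,
$$\pm\big([y+\varepsilon_j]_{-1-1/\rho}^{1+1/\rho}-y\big)\le\eta_{j,\pm}.\tag{7}$$
Also $|E\eta_{j,\pm}|\le E(|\varepsilon_j|-1/\rho)^+\le\rho$. Let $X_{j,\pm}=\eta_{j,\pm}-E\eta_{j,\pm}$ and $\lambda=\rho/4$. Then $\lambda X_{j,\pm}\le1$ and $EX_{j,\pm}^2\le1$. Since $(e^y-1-y)/y^2$ is increasing,
$$Ee^{\lambda VX_{j,\pm}}\le\psi(V):=1+\lambda^2(e^V-1),\qquad V\ge0.\tag{8}$$

Take an $n^{-2}$-net of $I$ with at most $n^2$ points. Let $\mathcal V$ consist of the vectors $(c_0Nw_i(x)^\pm)_{i\le n}$, for $x$ in the net. By Lemma 3.3, the constant $c_0$ can be chosen so that their entries lie in $[0,1]$ and have sum at most $N$. We have $|\mathcal V|\le2n^2$.

The function $\tilde f_{n,d}$ has Lipschitz constant at most $C\rho^{-1}h^{-2}\le Cn^2\rho$. Thus passing from $I$ to the net costs at most $C\rho$. Splitting the weights into positive and negative parts, we obtain from (7) and Lemma 3.3 that
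$$\|\tilde f_{n,d}-f\|\le C\rho+\frac{M_{d,+}+M_{d,-}}{c_0N},\qquad M_{d,\pm}=\max_{v\in\mathcal V}\sum_iv_iX_{\pi_d(i),\pm}.\tag{9}$$

Let $\theta=2N\rho^2+\log(2n^5)$. Since $N\rho^2\ge\log n$, we have $\theta\le8N\rho^2$. For a set $S$ and a choice of vectors $(v^d)_{d\in S}\in\mathcal V^S$, put $V_j=\sum_{d\in S}v^d_{\pi_d^{-1}(j)}$. Define
$$\Psi_\pm=\sum_{|S|\le k^*}\sum_{(v^d)}e^{-\theta|S|}\prod_je^{\lambda V_jX_{j,\pm}},\qquad \Phi=\sum_{|S|\le k^*}\sum_{(v^d)}e^{-\theta|S|}\prod_j\psi(V_j).$$
The empty set contributes 1. Keeping a single term of $\Psi_\pm$ gives
$$\lambda\sum_{d\in S}M_{d,\pm}\le\theta|S|+\log\Psi_\pm.$$
Together with (9), this proves (b).

By (8), property (a) holds as soon as $\Phi\le e^{1/n}$, and $\Phi$ does not involve the error law. Choose the orders independently and uniformly at random. If $|S|=k\le k^*$, then $kN/n\le2$, and so
$$Ee^{V_j}\le(1+2N/n)^k\le e^{2kN/n}\le1+27kN/n.$$
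Lemma 3.2 gives $E\prod_j\psi(V_j)\le e^{27\lambda^2kN}\le e^{2kN\rho^2}$. Consequently,
$$E\Phi\le\big(1+|\mathcal V|e^{2N\rho^2-\theta}\big)^D\le(1+n^{-3})^D\le e^{1/n},$$
and some list of orders has $\Phi\le e^{1/n}$.

For the last claim, take $\Delta=CN^{-1}\sum_j(|\varepsilon_j|-1/\rho)^+$ and use $(|y|-1/\rho)^+\le\rho^{p-1}|y|^p$. □

The following lemma supplies the errors for the lower bounds. Its proof truncates a likelihood ratio and then repairs the marginals with a variant of the classical complex Riesz product. Write $|\xi|_n^2=\sum_{j\le n}\xi_j^2$.

**Lemma 3.6** *Let $\xi$ be a random vector or sequence with symmetric coordinates. Let $Z$ have independent standard normal coordinates and be independent of $\xi$, and let $Q$ be the law of $Z+\xi$. In each of the cases below, there is a law $Q^*$ with the same one-dimensional marginals as $Q$ such that*
$$Q^*(F)\ge\tfrac19\big(Q(F)-\tfrac18\big)\quad\text{for all events }F.\tag{10}$$
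*Here $C_1\ge1$ is an absolute constant.*

*(a) If $\xi\in\mathbb R^n$ and $E|\xi|_n^2\le H$, then $Q^*$ is WOD with coefficient $e^{C_1(1+H)}$.*

*(b) If $\xi$ is a sequence and $|\xi|_n^2\le H_n$ a.s. for all $n$, with $H_n$ nonrandom, then $Q^*$ is WOD with coefficients $e^{C_1(H_n+\log2n)}$.*

*Proof* Let $\mu_j$ be the marginals of $Q$, and let $\phi_n$ be the standard normal density on $\mathbb R^n$. By symmetry and Jensen's inequality, $\mu_j$ has density
$$\phi_1(z)E\big[\cosh(\xi_jz)e^{-\xi_j^2/2}\big]\ge\phi_1(z)e^{-E\xi_j^2/2}.$$
Let $p_n$ and $q_n$ be the densities of the first $n$ coordinates under $Q$ with respect to Lebesgue measure and to $\mu_1\times\dots\times\mu_n$, respectively. Then, using the first $n$ coordinates of $Z$ and $\xi$,
$$q_n(Z+\xi)\le e^{|\xi|_n^2+E|\xi|_n^2/2}\cdot\frac{p_n(Z+\xi)}{\phi_n(Z)}\cdot e^{\langle\xi,Z\rangle-|\xi|_n^2/2}.$$
Each of the last two factors has mean 1.

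In case (a), put $G_n=32^2e^{17H}$ and $A=\{q_n\le G_n\}$. In case (b), put $G_n=(32n^2)^2e^{2H_n}$ and $A=\bigcap_n\{q_n\le G_n\}$. Markov's inequality gives $Q(A)\ge7/8$ in both cases.

Let $Q_1=Q(\cdot\mid A)$. Its first $n$ coordinates have density at most $2G_n$ with respect to $\mu_1\times\dots\times\mu_n$. Its $j$th marginal has $\mu_j$-density $1+a_j$, with $|a_j|\le1$. Put $v_j=\int a_j^2\,d\mu_j$. Relative entropy with respect to a product measure is superadditive, and $(1+a)\log(1+a)-a\ge a^2/4$ for $|a|\le1$. Therefore
$$\sum_{j\le n}v_j\le4\log(2G_n).$$

Divide the indices into consecutive blocks, closing a block as soon as its sum of the $v_j$ reaches 1. Every block has sum at most 2, and at most $1+4\log(2G_n)$ blocks meet $\{1,\dots,n\}$. For a block $\mathcal B$, set
$$F_{\mathcal B}(z)=\operatorname{Im}\prod_{j\in\mathcal B}\big(1+v_j-a_j(z_j)^2+\mathrm i\,a_j(z_j)\big).$$
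The $j$th factor has $\mu_j$-mean 1. Its squared modulus is
$$(1+v_j)^2-a_j^2(1+2v_j-a_j^2)\le(1+v_j)^2.$$
Hence $|F_{\mathcal B}|\le e^2$. Under the product of the $\mu_j$, the function $F_{\mathcal B}$ has mean zero and satisfies $E(F_{\mathcal B}\mid z_j)=a_j(z_j)$ for $j\in\mathcal B$. If the last block is infinite, its product is defined as the limit of a bounded martingale and has the same properties.

Let $Q_2$ make the blocks independent, giving the block $\mathcal B$ the density $1-e^{-2}F_{\mathcal B}$ with respect to $\prod_{j\in\mathcal B}\mu_j$. The marginals of $Q_2$ have densities $1-e^{-2}a_j$. Its first $n$ coordinates have density at most $2^{1+4\log(2G_n)}\le16G_n^3$. Now put
$$Q^*=\frac{e^{-2}Q_1+Q_2}{1+e^{-2}}.$$
This law has marginals $\mu_j$ and satisfies (10). Its first $n$ coordinates have density at most $16G_n^3$ with respect to the product of their own marginals, so they are WOD with that coefficient. □

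**Lemma 3.7** *Fix a design $(t_1,\dots,t_n)$, a function $\varphi_0$ and a point $z$. Suppose that $f=f_0+\omega\varphi_0$ and $\varepsilon_j=\varepsilon_j'+\sigma\varphi_0(t_j)$, where $\omega,\sigma$ are independent fair signs, independent of $(f_0,\varepsilon')$. Then every estimator satisfies*
$$P\big(|\hat f(z)-f(z)|\ge|\varphi_0(z)|\big)\ge1/4.$$

*Proof* Condition on $(f_0,\varepsilon')$. The outcomes $(\omega,\sigma)=(1,-1)$ and $(-1,1)$ give the same data, while the corresponding values of $f(z)$ differ by $2|\varphi_0(z)|$. □

## 4 Proofs of main results

Two conventions are used in the lower bounds. First, it suffices to construct centered errors with bounded $p$th moments. Dividing both $f$ and the errors by a constant at least 1 then gives $(A_4)$ and preserves $(A_1)$ and the dominating coefficients.

Second, we fix a smooth function $0\le\varphi\le1$ that is supported in $(-1,1)$ and has $\varphi(0)>0$. We take it so small that every finite or countable sum $\sum_i\pm h_i^\alpha\varphi((x-z_i)/h_i)$, with $h_i\le1$ and disjoint intervals $(z_i-h_i,z_i+h_i)$, belongs to $\mathcal H^\alpha$. The letters $\omega$ and $\sigma$, with or without indices, denote independent fair signs.

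*Proof of Theorem 2.1* Put $b_u=1/(uD_u)$, which decreases to zero. If $T_u$ is nondecreasing and vanishes for small $u$, then
$$\sum_ub_u(T_u-T_{u-1})=\sum_u(b_u-b_{u+1})T_u.\tag{11}$$
In particular, $\Sigma<\infty$ if and only if $\sum_u(b_u-b_{u+1})L_u<\infty$.

**(i)** Place the first three runs arbitrarily. For $u\ge2$, stage $u$ consists of the runs $2^u,\dots,2^{u+1}-1$. Let $D_u'$ be the largest power of two not exceeding $\min\{D_u,4^u\}$. Apply Lemma 3.5 to this stage, with $D_u'$ orders and $\rho=\rho_u=r_{2^u}$. Then $N\rho^2=u\log2$.

Select the order of stage $u$ by the first $\log_2D_u'$ terms of one infinite sequence of coin tosses. Since $D_u'$ is nondecreasing, this is a sequential design of size $D(\cdot)$.

Let $\Psi_{u,\pm}$ and $k_u^*$ be the quantities of Lemma 3.5 for stage $u$. Different stages involve different errors, so Lemmas 3.1 and 3.5(a) give
$$E\prod_{u=2}^U\Psi_{u,\pm}\le Cg(2^{U+1}).$$
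By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $U$,
$$\sum_{u=2}^U\log(\Psi_{u,+}\Psi_{u,-})\le2L_{U+1}+4\log U\le5L_U.\tag{12}$$

Call an order of stage $u$ *spoiled* if its clipped estimator has uniform error larger than $2C_0\rho_u$. Let $\kappa_u$ be the number of spoiled orders. Applying Lemma 3.5(b) to a set of spoiled orders yields
$$u\log2\cdot\min\{\kappa_u,k_u^*\}\le\log(\Psi_{u,+}\Psi_{u,-}).$$
By $(A_5)$, we have $L_u=O(2^{\gamma u})=o(uk_u^*)$. Hence (12) implies that, almost surely, $\kappa_u<k_u^*\le2^u$ for large $u$ and
$$\sum_{u\le U}u\kappa_u=O(L_U).$$
By (11), $\sum_u\kappa_u/D_u<\infty$ a.s. Since also $\sum_u\kappa_u4^{-u}<\infty$, we get $\sum_u\kappa_u/D_u'<\infty$ a.s.

Given the errors, the order selected at stage $u$ is spoiled with probability $\kappa_u/D_u'$. So only finitely many selected orders are spoiled. The last completed stage has at least $n/4$ runs, and (3) follows.

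If $p>2+1/\alpha$, then $\sum_uE\Delta_u/\rho_u\le C\sum_u\rho_u^{p-2-1/\alpha}<\infty$. Thus $\Delta_u=o(\rho_u)$ a.s., and clipping may be omitted.

**(ii)** *Step 1: allocating the dependence.* We find integers $0\le k_u\le D_u$ and $1\le A_u\le u$ such that
$$A_u\to\infty,\qquad\sum_u\frac{k_u}{D_u}=\infty,\qquad W_u:=\sum_{v\le u}vA_vk_v=o(L_u).\tag{13}$$
We define them on consecutive finite ranges of $u$. Suppose that the $m$th range starts at $U\ge m$. Choose successively the largest integers $k_u'\ge0$ such that
$$T_u:=\sum_{v=U}^uvk_v'\le\frac{L_u}{m2^m}.$$
Then $T_u>L_u/(m2^m)-u\ge L_u/(m2^{m+1})$ for large $u$. By (11), $\sum_uk_u'/D_u=\infty$.

End the range when this sum first reaches 1, and on the range put $A_u=m$ and $k_u=\min\{k_u',D_u\}$. The range contributes at least 1 to $\sum_uk_u/D_u$. Its contribution to $W_u$ is eventually constant and is always at most $2^{-m}L_u$. This proves (13). We may also set $k_u=0$ for $u<u_0$, with $u_0$ as large as needed below.

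*Step 2: selecting designs.* List the possible values of $(t_1,\dots,t_{2^u})$ as $D_u$ entries, with repetitions if necessary. Select $k_u$ entries uniformly at random, independently for different $u$. By the second Borel–Cantelli lemma, each realization of the design almost surely has infinitely many of its initial segments selected. By Fubini's theorem, we can fix one selection for which this holds for almost every realization.

Enumerate the selected entries as $t^{(1)},t^{(2)},\dots$ in order of length. If $t^{(i)}$ has length $n_i=2^u$, put
$$h_i=(uA_u2^{-u})^{1/(2\alpha+1)}.$$
Then $h_i^\alpha/r_{n_i}\to\infty$.

Fix $\beta$ with $\gamma<\beta<1/(2\alpha+1)$. We have $h_i\le Cn_i^{-\beta}$, and at most $W_u\le C2^{\gamma u}$ entries have length at most $2^u$. Hence, for large $u_0$,
$$\sum_{i:\,n_i\ge j}h_i\le Cj^{\gamma-\beta},\qquad\sum_ih_i\le\frac{|I|}{16},\qquad ih_i\le\frac{|I|}{16}.\tag{14}$$

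*Step 3: placing the bumps.* We choose centers $z_i\in I$ so that the intervals $I_i=(z_i-h_i,z_i+h_i)$ are disjoint and
$$\sum_{j\le n_i}(n_i/j)^\beta\,\mathbf 1\{t_j^{(i)}\in I_i\}\le Cn_ih_i.\tag{15}$$
Given the earlier centers, disjointness excludes a set of measure at most $2\sum_{i'<i}(h_i+h_{i'})\le|I|/4$. The integral of the left side of (15) over $z_i$ is at most $2n_ih_i/(1-\beta)$. So, for a suitable $C$, condition (15) excludes a set of measure at most $|I|/4$. Choose $z_i$ uniformly from what remains of $I$.

For $j\le n_i$, the conditional probability that $t_j^{(i)}\in I_i$, given the earlier centers, is at most $4h_i/|I|$. Let $m_j$ be the number of $i$ with $n_i\ge j$ and $t_j^{(i)}\in I_i$. A union bound over sets of $M$ indices, together with (14), gives
$$P(m_j\ge M)\le\min\{1/4,\,Cj^{\gamma-\beta}\}^M.$$
For a large integer $M$, these bounds have sum less than 1. We can therefore fix the centers so that, in addition, $m_j<M$ for all $j$.

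*Step 4: the errors.* Put $\varphi_i(x)=h_i^\alpha\varphi((x-z_i)/h_i)$ and
$$f=\sum_i\omega_i\varphi_i,\qquad\xi_j=\sum_{i:\,n_i\ge j}\sigma_i\varphi_i(t_j^{(i)}).$$
Then $f\in\mathcal H^\alpha$ and $|\xi_j|\le M$. If $n_i=2^v$, then (15) gives
$$\sum_{j\le\min\{n,n_i\}}\varphi_i(t_j^{(i)})^2\le CvA_v\min\{1,(n/n_i)^\beta\}.$$
Each $\xi_j$ has fewer than $M$ nonzero terms. For $2^{u-1}<n\le2^u$, the Cauchy–Schwarz inequality therefore yields the nonrandom bound
$$|\xi|_n^2\le CM\sum_{v\ge u}2^{\beta(u-v)}W_v=o(L(n)).$$
The last step uses (13), $(A_5)$ and $\beta>\gamma$. Since $\log n=o(L(n))$, Lemma 3.6(b) gives a law $Q^*$ that is WOD with coefficients $O(g(n))$. Its marginals are centered and have bounded $p$th moments.

*Step 5: failure of (3).* First let the errors be $Z+\xi$. Fix a realization of the design for which infinitely many $t^{(i)}$ are initial segments. For each such $i$, Lemma 3.7 shows that the event
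$$\big\{|\hat f_{n_i}(z_i)-f(z_i)|\ge\varphi(0)h_i^\alpha\big\}$$
has probability at least $1/4$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/4$. In that case, $\limsup_n\|\hat f_n-f\|/r_n=\infty$.

Now apply (10) conditionally on $f$ and the design. Under $Q^*$, the upper limit is infinite with probability at least $\frac19(\frac14-\frac18)=\frac1{72}$. The same bound then holds for some fixed choice of the signs $\omega_i$. □

*Proof of Theorem 2.2* **Upper bound.** Let $\rho$ be the minimum of 1 and the right side of (4), and put $D'=\min\{D,k^*\}\le n$. Draw uniformly from the $D'$ orders given by Lemma 3.5. By Lemma 3.1 and Jensen's inequality, $E\log\Psi_\pm\le L+1$. Hence
$$E\|\tilde f_n-f\|\le C_0\rho\Big(1+\frac{2(L+1)}{D'N\rho^2}\Big).$$
The choice of $\rho$ gives $N\rho^2\ge\max\{1,L/D\}$ and $k^*N\rho^2\ge n\rho^2\ge L$. So the right side is at most $C\rho$. If $p\ge2+1/\alpha$, then $E\Delta\le C\rho$, and the same bound holds for $f_n$.

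**Lower bound.** List the values of the design as $t^{(1)},\dots,t^{(D)}$, with repetitions if necessary. For an integer $m\ge1$, divide $I$ into $m$ equal intervals, with midpoints $z_J$ and half-length $h_*$. Put $\varphi_J(x)=h_*^\alpha\varphi((x-z_J)/h_*)$. Then $0\le\varphi_J\le m^{-\alpha}$ and $\varphi_J(z_J)=cm^{-\alpha}$. For every design $t$,
$$\frac1m\sum_{J=1}^m\sum_{j=1}^n\varphi_J(t_j)^2\le nm^{-2\alpha-1}.\tag{16}$$

*Independent errors.* This part is the standard testing argument. Take independent standard normal errors and $f=\sum_J\omega_J\varphi_J$. Given the design, the signs are observed in independent experiments. The Bayes error for $\omega_J$ is $P(Z_1>e_J)\ge c\exp(-e_J^2)$, where $e_J^2=\sum_j\varphi_J(t_j)^2$. By (16), at least half of the indices $J$ have $e_J^2\le2nm^{-2\alpha-1}$.

Taking $m=\lceil n^{1/(2\alpha+1)}\rceil$ and averaging over $J$ gives $R_n^{\rm p}\ge cn^{-\nu}$. Next take $m=\lceil(Cn/\log n)^{1/(2\alpha+1)}\rceil$ with $C=4(2\alpha+1)$. Then at least half of the Bayes errors are at least $c/m$. No rule recovers all the signs with probability above $(1-c/m)^{m/2}\le e^{-c/2}$, so $R_n^{\rm u}\ge cr_n$.

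If $L<2C_1$, these bounds dominate the other terms of (4) and (5). Assume from now on that $L\ge2C_1$, and put $H=L/(2C_1)$. Lemma 3.6(a) then turns any drift with symmetric coordinates and $E|\xi|_n^2\le H$ into errors with coefficient $e^L$. By (10), a failure probability of $1/4$ for $Z+\xi$ becomes one of at least $1/72$.

*A common drift.* Take $f\equiv\omega\sqrt{H/n}$ and $\xi_j=\sigma\sqrt{H/n}$. Lemma 3.7 gives
$$R_n^{\rm u}\ge R_n^{\rm p}\ge c\sqrt{L/n}.\tag{17}$$

*One drift for each design.* Let $m=\lceil(nD/H)^{1/(2\alpha+1)}\rceil$. It remains to prove that $R_n^{\rm u}\ge cm^{-\alpha}$. If $D>m$, then $m^{-\alpha}\le\sqrt{H/n}$, and (17) suffices.

If $D\le m$, let $J_1,\dots,J_D$ be independent and uniform on $\{1,\dots,m\}$, and put
$$f=\sum_J\omega_J\varphi_J,\qquad\xi_j=\sum_{d=1}^D\sigma_d\varphi_{J_d}(t_j^{(d)}).$$
By (16), $E|\xi|_n^2\le Dnm^{-2\alpha-1}\le H$. Each $|\xi_j|$ is bounded by a sum of $D\le m$ independent indicators with means at most $1/m$. Thus $Ee^{|\xi_j|}\le e^{e-1}$, and the $p$th moments are bounded.

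Condition on $J_1,\dots,J_D$ and on the design being $t^{(d)}$. Lemma 3.7 with $\varphi_0=\varphi_{J_d}$ gives $\|\hat f-f\|\ge cm^{-\alpha}$ with probability at least $1/4$. Passing to $Q^*$ completes the proof. □

*Proof of Theorem 2.3* **Lower bound in (5).** The first two terms were obtained in the preceding proof, whose notation we keep. For the third term, let
$$m=\big\lceil\max\{(nD/H)^{1/(2\alpha+1)},\,D^{1/(2\alpha)}\}\big\rceil.$$
By (16), some $J$ satisfies $\sum_d\sum_j\varphi_J(t_j^{(d)})^2\le H$. Put $f=\omega\varphi_J$ and $\xi_j=\sum_d\sigma_d\varphi_J(t_j^{(d)})$. Then $E|\xi|_n^2\le H$. Since $Dm^{-2\alpha}\le1$, Khintchine's inequality bounds the $p$th moments of the $\xi_j$. Lemmas 3.6 and 3.7, applied at $z_J$, give $R_n^{\rm p}\ge cm^{-\alpha}$, as required.

**Upper bound in (6).** Let $\rho$ be the minimum of 1 and the expression (6). By Lemma 3.3, there is an integer $N'\le\min\{n,CN\}$ such that, for each $x\in I$, the nonzero weights lie among $N'$ consecutive indices. Put $D'=\min\{D,\lfloor n/N'\rfloor\}$, and draw uniformly from the cyclic shifts
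$$\pi_d(i)\equiv i+dN'\pmod n,\qquad0\le d<D'.$$
For fixed $x$, different shifts use disjoint sets of runs. Apply Lemma 3.4 separately to the positive and negative parts of the weights. With Lemma 3.3, this gives
$$E|f_n(x)-f(x)|\le C\rho+\frac C{D'}\sqrt{(D'+L)\frac{D'}N}\le C\rho+C\sqrt{\frac{1+L/D}N+\frac Ln}\le C\rho.$$

Put $y=L/n$. If $D^{-1/2}<(y/D)^\nu$, then $D>y^{-2\alpha}$, and so $(y/D)^\nu<y^\alpha$. For $\alpha\ge1/2$ this is at most $\sqrt y$. Hence (5) and (6) are equivalent for $\alpha\ge1/2$, and (5) is proved in that case.

**Upper bound in (5) for $\alpha<1/2$.** Put $\rho=\max\{D^{-1/2},n^{-\nu}\}$. In view of (6), it suffices to attain the risk $C(\rho+\sqrt{L/n})$. We may assume that $\rho$ is below a small constant, since otherwise the zero estimator will do.

Let $\ell=\lceil1/\alpha\rceil$, and let $q$ be the least power of two such that $m:=q^\ell\ge\rho^{-1/\alpha}$. Then $m\le C\rho^{-1/\alpha}$ and $q\le2/\rho$. Divide $[0,1]$ into $m$ equal cells, indexed modulo $m$. By $(A_3)$, there is a power of two $M$ such that every cell contains at least $M$ grid points and
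$$M\ge cn/m\ge c\rho^{-2}\ge2q.$$
Reserve $M$ points in each cell, and divide the first $mM$ runs into blocks $\mathcal B_J$ of size $M$.

Let $\chi_1,\dots,\chi_{M-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $M$, viewed as vectors on each block. Draw $d$ uniformly from $\{1,\dots,D'\}$, where $D'=\min\{D,M-1\}\ge c\rho^{-2}$. In the block $\mathcal B_J$, send the runs with $\chi_d=1$ to cell $J$. Divide the other runs equally among the cells $qJ,qJ+1,\dots,qJ+q-1$, which are the successors of $J$ in the de Bruijn graph [18].

Each cell receives exactly $M$ runs, and these are matched with its reserved points. The remaining runs are assigned to the remaining points and ignored. This defines $D'$ run orders.

Let $\theta_J$ be the value of $f$ at the midpoint of cell $J$, so that $|f-\theta_J|\le\rho$ on that cell. Define
$$(\Pi\theta)_J=\frac1q\sum_{r=0}^{q-1}\theta_{qJ+r},\qquad T_J=\frac2M\sum_{j\in\mathcal B_J}\chi_d(j)Y_j.$$
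Every coordinate of $\Pi^\ell\theta$ equals the average $\bar\theta$ of the $\theta_J$. By Bessel's inequality,
$$\sum_d\Big(\sum_{j\in\mathcal B_J}\chi_d(j)\varepsilon_j\Big)^2\le M\sum_{j\in\mathcal B_J}\varepsilon_j^2.$$
Therefore
$$E|T_J-(\theta-\Pi\theta)_J|\le2\rho+2/\sqrt{D'}\le C\rho.$$
By Lemma 3.4, the mean $\bar Y$ of the first $mM$ responses satisfies $E|\bar Y-\bar\theta|\le\rho+C\sqrt{(1+L)/n}$.

Estimate $f$ on cell $J$ by $\bar Y+\sum_{i=0}^{\ell-1}(\Pi^iT)_J$. The matrix $\Pi$ is stochastic, and
$$\theta_J=\bar\theta+\sum_{i=0}^{\ell-1}\big(\Pi^i(\theta-\Pi\theta)\big)_J.$$
Hence the pointwise risk is at most $C(\rho+\sqrt{L/n})$.

**Lower bound in (6).** By (5), only the last term needs proof, and we may assume that $L\ge\max\{D,2C_1\}$. Put $h_0=(L/(nD))^{1/(2\alpha+1)}$, so that $nh_0\ge1$. We show that the maximal risk at $x=1/2$ is at least $ch_0^\alpha$. If $|\sum_iw_i(x)|\le1/2$, take $f\equiv1$ and zero errors. Assume therefore that $|\sum_iw_i(x)|>1/2$, and let $C'$ be a large constant.

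Suppose first that $h\le C'h_0$. The set $U$ of runs that receive nonzero weight under at least one order has size at most $CDnh_0$. Take $f=0$ and
$$\xi_j=\sigma\mu\mathbf 1\{j\in U\},\qquad\mu=\min\{1,\sqrt{H/|U|}\}\ge ch_0^\alpha.$$
For the errors $Z+\xi$, we have $|f_n(x)|\ge\mu/2$ with probability at least $1/2$. Lemma 3.6(a) gives the required bound.

Now suppose that $h>C'h_0$. The sum of $|w_i(x)|$ over $|x_i-x|<\delta h$ is at most $C(\delta+1/(nh))$. It is at most $\varphi(0)/2$ if $\delta$ is a small constant and $C'$ is large. With zero errors and $f=(\delta h)^\alpha\varphi((\cdot-x)/(\delta h))$, the error at $x$ is then at least $\varphi(0)(\delta h)^\alpha/2\ge ch_0^\alpha$. □
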